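\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\C{{\bf C}}
\def\V{{\mathcal V}}
\def\dd{{\bf d}}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$\medskip}

\title{Asymptotic controllability and optimal control\\ with a single switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a control system whose state must approach a closed target with compact boundary, while paying an integral cost with a non-negative Lagrangian. The data are merely continuous. Assume that the equilibria of some continuous feedback, for instance a constant control, form a set of zero length. We prove that every Minimum Restraint Function, and in particular every semiconcave Control Lyapunov Function, is a uniform limit of functions of the same kind that are minima of \emph{two} functions, real-analytic outside the target. This holds in every dimension. If the dynamics is affine in the control, and the control set and the Lagrangian are convex in it, we obtain a stabilizing feedback with the same cost bound that switches between two continuous laws across one analytic hypersurface. One bit of hysteresis makes it robust to small measurement errors. For locally Lipschitz dynamics, a finite cost bound of this kind can be lowered, on any compact set, below any continuous strict majorant of the value function. Without the hypothesis on equilibria, the number of smooth functions needed is determined, up to one, by a topological invariant of the dynamics. In $\R^n$ it is at most $n+1$, and it can grow linearly with $n$.
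\end{abstract}

\section{Introduction}

Fix a closed \emph{target} $\C\subset\R^n$, write $\Omega\doteq\R^n\setminus\C$, and let $\dd(x)$ be the distance from $x$ to $\C$. The admissible pairs $(z,\alpha):[0,T_z[\,\to\Omega\times A$ are those for which
\begin{equation}\label{ode}
\dot z=f(z,\alpha),\qquad z(0)=x,\qquad \lim_{t\to T_z^-}\dd(z(t))=0 .
\end{equation}
Given a Lagrangian $l\ge0$, the value function and the Hamiltonian are
$$
\V(x)\doteq\inf\int_0^{T_z}l(z,\alpha)\,dt,\qquad
H(x,p_0,p)\doteq\min_{a\in A}\big\{p_0\,l(x,a)+\langle p,f(x,a)\rangle\big\}.
$$
Motta and Rampazzo \cite{MR} call \emph{Minimum Restraint Function}, (MRF), a proper, positive definite, locally semiconcave function $U$ such that, for some constant $p_0\geq 0$,
\begin{equation}\label{MRF}
H(x,p_0,p)<0\qquad\forall x\in\Omega,\ \ \forall p\in D^*U(x).
\end{equation}
They prove that if a (MRF) exists, then the system is globally asymptotically controllable, and $\V\le U/p_0$ when $p_0>0$. For $p_0=0$, a (MRF) is a semiconcave Control Lyapunov Function, (CLF).

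The argument of \cite{MR} is first explained in the ideal situation where $U$ is $C^1$ and a continuous feedback realizes (\ref{MRF}). In general no such $U$ exists, and this is why semiconcave functions and discontinuous feedbacks are used. We ask how far from the ideal situation one really has to go. In its simplest form, the answer (Theorem \ref{T1}) is the following.

\medskip
{\it Suppose that, for some $a\in A$, the zeros of $f(\cdot,a)$ in $\Omega$ are isolated. Then every {\rm (MRF)} can be uniformly approximated by {\rm (MRF)}s, with the same $p_0$, of the form
$$
W=\min\{\varphi_0,\varphi_1\}=\tfrac12(\varphi_0+\varphi_1)-\tfrac12|\varphi_0-\varphi_1|,
$$
where $\varphi_0$, $\varphi_1$ are real-analytic on $\Omega$ and $\{\varphi_0=\varphi_1\}$ is a regular hypersurface.}
\medskip

So one absolute value is all the nonsmoothness that is needed, whatever the number of states and inputs. For control-affine systems with convex data, the corresponding feedback is a relay between one smooth law and the constant control $a$ (Theorem \ref{T2}).

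This is not a general position statement. A minimum of many smooth functions typically has points where $n+1$ pieces meet, and such points survive all $C^1$-small perturbations of the pieces. We remove them by perturbations that are small only in $C^0$, while preserving (\ref{MRF}). Some hypothesis is necessary for this (Example \ref{ExRP}).

Let us recall what is known. Smooth (CLF)s correspond to continuous stabilizing feedbacks \cite{Ar}, which need not exist \cite{Br}. For Lipschitz dynamics, asymptotic controllability yields a discontinuous stabilizing feedback \cite{CLSS} and a semiconcave (CLF) \cite{R1,R2}. For driftless systems, the singular set of the latter can be taken to be stratified \cite{R3}. Patchy feedbacks \cite{AB1} and smooth patchy (CLF)s \cite{GPT} consist of a locally finite family of regular pieces, and patchy feedbacks can be nearly optimal \cite{AB2,BP}. In these constructions the number of pieces is not bounded in advance. For (MRF)s, a sample-and-hold feedback is built in \cite{LM1}, and a converse theorem with a continuous (MRF) is proved in \cite{LM2}. Smooth feedbacks that are nearly optimal in $L^p$ are studied in \cite{KV}.

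Two earlier works are closest to our construction. Prieur and Tr\'elat \cite{PT} treat analytic driftless systems without singular minimizers. They use the optimal feedback away from its singular set, and auxiliary controllers to push the state off that set. Montgomery and Sanfelice \cite{MS} stabilize a fully actuated system on a compact manifold with two modes, the second of which moves the state away from the critical points of a Morse function. We borrow from these works the idea of an auxiliary mode acting near a thin set. The hysteresis rule that we use is the one of synergistic hybrid feedback \cite{MST}. What is new here is that two pieces suffice for general dynamics, with no increase of the cost bound, and that the second mode can be prescribed in advance.

The rest of this section contains the statements and the definitions. Section \ref{Heur} describes the idea of the proof and gives examples. The theorems are proved in Section \ref{proof}, on the basis of two propositions established in Section \ref{tech}. Section \ref{Val} compares the cost bounds with the value function.

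\subsection{Precise statement of the main results}

The standing assumptions are those of \cite{MR}:
\begin{itemize}
\item[\it (i)] $A\subset\R^m$ is compact and nonempty, and controls are Borel measurable;
\item[\it (ii)] $\C$ is closed, and $\partial\C$ is compact and nonempty;
\item[\it (iii)] $(l,f)$ is continuous on $\Omega\times A$, and $l\ge0$.
\end{itemize}
Thus trajectories need not be unique, and the data may be unbounded near $\C$. We say that a set has \emph{zero length} if its one-dimensional Hausdorff measure is zero. The following conditions are assumed only where they are mentioned.
\begin{itemize}
\item[\bf (E)] There is a continuous $k_1:\Omega\to A$ such that $\{x\in\Omega:\ f(x,k_1(x))=0\}$ has zero length.
\item[\bf (C)] $A$ is convex, $f$ is affine in $a$, and $l$ is convex in $a$.
\item[\bf (L)] $f$ is locally Lipschitz in $x\in\Omega$, uniformly in $a$.
\end{itemize}
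No stability property is required of $k_1$.

\begin{Theorem}\label{T1}
Assume {\bf (E)}. Let $U$ be a {\rm (MRF)} with constant $p_0\ge0$, and let $\eps,\Lambda:\Omega\to\,]0,+\infty[$ be continuous. Then there are real-analytic functions $\varphi_0,\varphi_1:\Omega\to\R$ such that:
\begin{itemize}
\item[\bf (i)] $W\doteq\min\{\varphi_0,\varphi_1\}$, extended by zero to $\partial\C$, is a {\rm (MRF)} with constant $p_0$, and $U-\eps<W<U$ on $\Omega$;
\item[\bf (ii)] $H(x,p_0,\nabla\varphi_0(x))<0$ where $\varphi_0=W$, and $\langle\nabla\varphi_1(x),f(x,k_1(x))\rangle<-\Lambda(x)$ where $\varphi_1=W$;
\item[\bf (iii)] zero is a regular value of $h\doteq\varphi_0-\varphi_1$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{T2}
Assume {\bf (E)} and {\bf (C)}. Let $U$ be a {\rm (MRF)} with constant $p_0\ge0$, and let $\tau>0$. There are a real-analytic $h:\Omega\to\R$, having zero as a regular value, and a continuous $k_0:\Omega\to A$, smooth if $k_1$ is smooth, with the following properties.
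\begin{itemize}
\item[\bf (i)] Set $k\doteq k_0$ on $\{h<0\}$ and $k\doteq k_1$ on $\{h\ge0\}$. The equation $\dot z=f(z,k(z))$ has a Carath\'eodory solution from every $x\in\Omega$. For some $\beta\in\mathcal{KL}$, every maximal solution $z:[0,T[\,\to\Omega$ from $x$ verifies $\lim_{t\to T^-}\dd(z(t))=0$,
$$
\dd(z(t))\le\beta(\dd(x),t),\qquad p_0\int_0^Tl(z,k(z))\,dt\le U(x),
$$
and spends a total time at most $\tau U(x)$ in $\{h\ge0\}$.
\item[\bf (ii)] There are continuous $b,\delta:\Omega\to\,]0,+\infty[$ such that every hysteresis process $(z,y,q)$ on $[0,T[$, with threshold $b$ and measurement error $\delta$ (Definition \ref{hyst}), verifies
$$
U(z(t))\le2U(z(0)),\qquad p_0\int_0^Tl(z,k_q(y))\,dt\le U(z(0)).
$$
Only finitely many switches occur while $z$ is in a given compact subset of $\Omega$. Moreover $\lim_{t\to T^-}\dd(z(t))=0$, unless $T<+\infty$ and $z$ stays in a compact subset of $\Omega$.
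\end{itemize}
\end{Theorem}

When {\bf (E)} fails, the number of pieces is governed by the following variant of the Schwarz genus \cite{Sc}. It does not depend on the cost.

\begin{Definition}
A \emph{moving field} on an open set $O\subset\Omega$ is a continuous map $X:O\to\R^n$ with $X(x)\in{\rm co}\,f(x,A)\setminus\{0\}$ for all $x\in O$. We denote by $s(f)$ the least number of moving fields whose domains cover $\Omega$ up to a set of zero length.
\end{Definition}

Condition {\bf (E)} implies $s(f)=1$.

\begin{Theorem}\label{T3}
Let $U$ be a {\rm (MRF)} with constant $p_0\geq0$. Then:
\begin{itemize}
\item[\bf (i)] $s(f)\le n$;
\item[\bf (ii)] for every continuous $\eps:\Omega\to\,]0,+\infty[$ there is a {\rm (MRF)} $W$ with constant $p_0$ such that, on $\Omega$, $U-\eps<W<U$ and $W$ is the minimum of $s(f)+1$ real-analytic functions;
\item[\bf (iii)] no {\rm (MRF)} is the minimum, on $\Omega$, of fewer than $s(f)$ functions of class $C^1$.
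\end{itemize}
\end{Theorem}

For Lipschitz dynamics these results have two consequences, proved in Section \ref{Val}.

\begin{Corollary}\label{C1}
Assume {\bf (E)} and {\bf (L)}, and let a {\rm (MRF)} with a positive constant exist. Let $K\subset\Omega$ be compact, and let $v:K\to\R$ be continuous with $v>\V$. Then there is a {\rm (MRF)} $W$ with constant $1$, equal on $\Omega$ to the minimum of two real-analytic functions, such that $\V\le W<v$ on $K$. If {\bf (C)} also holds, the feedback of Theorem \ref{T2} can be chosen so that every closed-loop solution from $x\in K$ costs less than $v(x)$.
\end{Corollary}

In particular, if $\V$ is continuous on $K$, one may take $v=\V+\eps$ for any $\eps>0$.

\begin{Corollary}\label{C2}
Let $\C=\{0\}$. Let $f$ be continuous on $\R^n\times A$ and locally Lipschitz in $x\in\R^n$ uniformly in $a$, with $0\in f(0,A)$. If the system is globally asymptotically controllable and {\bf (E)} holds, then it has a {\rm (CLF)} of the form $\varphi-|h|$, with $\varphi$ and $h$ real-analytic on $\R^n\setminus\{0\}$. If {\bf (C)} also holds, it is stabilized by a feedback as in Theorem \ref{T2}.
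\end{Corollary}

\begin{Remark}{\rm
Condition {\bf (E)} is mild. If $f(\cdot,a)$ is $C^1$ for one $a$, then by Sard's theorem {\bf (E)} holds for $f+c$, for almost every $c\in\R^n$. It holds for every system with a continuous stabilizing feedback. It also holds if $f$ is smooth, $A$ has interior points, and the linearization at each equilibrium pair in $\Omega\times{\rm int}\,A$ is controllable. Indeed, zero is then a regular value of $f$ there, so $f(\cdot,a)$ has only isolated zeros for almost every $a\in{\rm int}\,A$.}
\end{Remark}

\begin{Remark}{\rm
We claim no regularity of $\varphi_0,\varphi_1,k_0$ at the target, and no bound on their derivatives as $\eps\to0$. Theorem \ref{T2} does not cover Filippov solutions, which may slide along a repelling part of $\{h=0\}$. We do not decide in general between the values $s(f)$ and $s(f)+1$ in Theorem \ref{T3}.}
\end{Remark}

\subsection{Basic definitions}

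A continuous $U:\overline\Omega\to[0,+\infty[$ is \emph{positive definite} if it vanishes exactly on $\partial\C$, and \emph{proper} if its sublevel sets are compact. It is \emph{locally semiconcave} if near each point of $\Omega$ the map $y\mapsto U(y)-R|y|^2$ is concave for some $R$. The set $D^*U(x)$ of \emph{limiting gradients} consists of the limits of $\nabla U(x_i)$ along sequences of differentiability points $x_i\to x$. For locally semiconcave $U$ it is nonempty, and for some $R$
\begin{equation}\label{sc}
U(y)\le U(x)+\langle p,y-x\rangle+R|y-x|^2\qquad\forall p\in D^*U(x),\ \ \forall y\text{ near }x;
\end{equation}
see \cite{CS}. A finite minimum of locally semiconcave functions is locally semiconcave. If $W=\min_iU_i$ is a finite minimum of functions that are $C^1$ or locally semiconcave, then
\begin{equation}\label{Dmin}
D^*W(x)\subset\bigcup\big\{D^*U_i(x):\ U_i(x)=W(x)\big\}.
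\end{equation}
Indeed, at a differentiability point of $W$, each $U_i$ that attains the minimum is differentiable, with the same gradient. In particular, a finite minimum of (MRF)s with constant $p_0$ is a (MRF) with constant $p_0$.

The class $\mathcal{KL}$ consists of the continuous functions $\beta(r,t)$ that vanish at $r=0$, are strictly increasing and unbounded in $r$, and decrease to zero as $t\to+\infty$. The system is \emph{globally asymptotically controllable} if, for some $\beta\in\mathcal{KL}$, every $x\in\Omega$ is the initial point of an admissible pair with $\dd(z(t))\le\beta(\dd(x),t)$. For a vector field $X$ we write $X\varphi\doteq\langle\nabla\varphi,X\rangle$.

\begin{Definition}\label{hyst}
Given $k_0,k_1$ and $h$, set $h_0\doteq h$ and $h_1\doteq-h$. A \emph{hysteresis process} on $[0,T[$, with threshold $b$ and measurement error $\delta$, consists of a locally absolutely continuous state $z(t)\in\Omega$, a Borel measurement $y(t)\in\Omega$, and a right-continuous mode $q(t)\in\{0,1\}$ with locally finitely many jumps, such that:
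\begin{itemize}
\item $\dot z=f(z,k_q(y))$ almost everywhere;
\item $|y-z|\le\delta(z)$ and $h_q(y)\le b(y)$ at all times;
\item $q$ jumps from $i$ to $1-i$ at time $t$ only if $h_i(y(t))\ge b(y(t))$.
\end{itemize}
\end{Definition}

This includes sufficiently fast sample-and-hold implementations, $y(t)$ being the latest noisy sample.

\section{Heuristics of the proof and some examples}\label{Heur}

The next two subsections are informal and are not used in the proofs.

\subsection{The interface between two pieces}

Suppose that locally $U=\min\{\varphi,\varphi'\}$, and that $\varphi$, $\varphi'$ decrease fast enough along admissible fields $Y$, $Y'$. Where $Y$ points across the interface, into the region of $\varphi'$, it is a descent field for both functions. There the corner can be rounded off. The same is true with the roles exchanged. The only obstruction is therefore a ridge from which both fields move away.

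On such a ridge, however, we may add a narrow crest of small height $\eta$ to the rounded function, because both fields run down its flanks. The resulting function violates (\ref{MRF}) only along the top of the crest. We cut off the top with a new function $\Psi\approx U+\eta/2$. Now $\Psi$ matters only in a very thin neighborhood of the interface. If the interface contains no arc of an orbit of $X=f(\cdot,k_1(\cdot))$, then $\Psi$ can be made to decrease there along $X$ as fast as we like.

\subsection{Why the pieces do not accumulate}

We have replaced two functions by two functions, so it may seem that nothing has been gained. But $\Psi$ decreases along the \emph{fixed} field $X$, and this is a convex condition on its gradient. Hence two functions of this kind can be merged into one by rounding off their minimum. We may thus absorb the pieces of $U$ one at a time, keeping one unrestricted function and one function attached to $X$.

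In terms of trajectories, one continuous feedback does the work outside a thin set, and $X$ removes the state from that set in a negligible time.

\subsection{Some examples}

\begin{Example}{\rm
One function is not enough. If $\Omega$ is bounded, a $C^1$ (MRF) would have an interior maximum, where $H(x,p_0,0)\ge0$.}
\end{Example}

\begin{Example}{\rm
Consider the minimum time problem, $l\equiv1$ and $\C=\{0\}$, for the nonholonomic integrator
$$
f(x,a)=(a_1,\ a_2,\ x_1a_2-x_2a_1),\qquad |a|\le1 .
$$
There is no $C^1$ (CLF) \cite{Ar,Br}. The function $\V$ is locally semiconcave off the origin \cite{CR}, and it has a whole circle of limiting gradients at the nonzero points of the $x_3$-axis. For $c>1$, the eikonal equation gives $H(x,1,p)=1-c$ for all $p\in D^*(c\V)(x)$, so $c\V$ is a (MRF). Condition {\bf (E)} holds with $k_1\equiv(1,0)$. By Theorem \ref{T2}, a relay between this constant control and one feedback, smooth off the origin, steers every $x$ to the origin in time at most $c\V(x)$.}
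\end{Example}

\begin{Example}\label{ExRP}{\rm
For every $N\geq1$ there is a smooth system in $\R^{3N+1}$, satisfying {\bf (C)}, that has a (MRF) but has none that is a minimum of $N$ functions of class $C^1$.

Write $\R^n=\R^{2N}\times\R^{N+1}$, and let $\C=\{0\}$, $l=0$. By Whitney's embedding theorem, we can place a copy $P$ of the projective space $\R{\rm P}^N$ in $(\R^{2N}\setminus\{0\})\times\{0\}$. Extend the line field $[\xi]\mapsto\R(0,\xi)$ smoothly from $P$ to a neighborhood of $P$ in $\Omega$. Let $\Pi(x)$ be the orthogonal projection onto this line, multiplied by a smooth cut-off $\chi\ge0$ that equals $1$ near $P$ and has compact support in that neighborhood. Let $\vartheta\ge0$ be smooth and vanish exactly on $P$. Set
$$
f(x,a)\doteq\big(\vartheta(x)I+\Pi(x)\big)a,\qquad a\in\R^n,\ \ |a|\le1.
$$
Then $H(x,p_0,p)<0$ means $p\ne0$ if $x\notin P$, and it means $\langle p,(0,\xi)\rangle\ne0$ if $x=[\xi]\in P$.

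For small $c>0$, the function $U(x)\doteq|x|-c|\Pi(x)x|$ is a (MRF). Indeed, locally $|\Pi(x)x|=|g(x)|$, where $g(x)=\chi(x)\langle x,e(x)\rangle$ and $e$ is a smooth unit vector in the line, which we take inside $\{0\}\times\R^{N+1}$. The limiting gradients of $U$ have the form $x/|x|\pm c\nabla g(x)$, so they are nonzero. At the points of $P$, their component along $e$ is $\pm c$.

Suppose now that $\min\{\varphi_1,\dots,\varphi_N\}$ is a (MRF), with $\varphi_i\in C^1(\Omega)$. By (\ref{Dmin}), the odd continuous map
$$
S^N\ni\xi\longmapsto\big(\langle\nabla\varphi_i([\xi]),(0,\xi)\rangle\big)_{i=1,\dots,N}\in\R^N
$$
has no zero. This contradicts the Borsuk--Ulam theorem.}
\end{Example}

\section{Proof of the main results}\label{proof}

\subsection{Preliminary results}\label{prel}

Fix a (MRF) $U$ with constant $p_0$, and positive continuous functions $\eps$, $\Lambda$ on $\Omega$. It is not restrictive to assume that
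\begin{equation}\label{wlog}
\eps\le U/2,\qquad \Lambda\ge p_0\max_{a\in A}l(\cdot,a).
\end{equation}
Fix also moving fields $X_1,\dots,X_s$, with domains $O_1,\dots,O_s$, such that $Z\doteq\Omega\setminus\bigcup_jO_j$ has zero length. Consider the following open subsets of $\Omega\times\R^n$:
\begin{align*}
G_0&\doteq\{(x,p):\ H(x,p_0,p)<0\},\\
G_j&\doteq\{(x,p):\ x\in O_j,\ \langle p,X_j(x)\rangle<-\Lambda(x)\},\qquad j=1,\dots,s.
\end{align*}
By (\ref{wlog}), $G_j\subset G_0$. For $j\ge1$, the fibers of $G_j$ over $\Omega$ are convex.

\begin{Definition}
Let $w:\Omega\to\R$ be continuous. A \emph{list over $w$} is a finite family of $C^1$ functions on $\Omega$, each carrying a \emph{type} in $\{0,\dots,s\}$. Its \emph{envelope} $u$ is the pointwise minimum of $w$ and of all the members. A member $\varphi$ is \emph{active} at $x$ if $\varphi(x)=u(x)$. The list is \emph{sound} if $(x,\nabla\varphi(x))\in G_j$ whenever a member $\varphi$ of type $j$ is active at $x$.
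\end{Definition}

Since the $G_j$ are open, a sound list has some slack. Namely, for every compact $K\subset\Omega$ there is $\sigma>0$ such that, for each member $\varphi$ of type $j$,
\begin{equation}\label{slack}
x\in K,\quad\varphi(x)\le u(x)+\sigma,\quad|p-\nabla\varphi(x)|\le\sigma\quad\Longrightarrow\quad(x,p)\in G_j .
\end{equation}
Otherwise, letting $\sigma\to0$ and extracting a convergent subsequence, we would find a point where soundness fails.

The proofs of the next two propositions are given in Section \ref{tech}. The first is a standard use of semiconcavity. The second is the core of the paper.

\begin{Proposition}\label{pieces}
There are functions $P_1,P_2,\ldots\in C^\infty(\Omega)$ and open balls $B_1,B_2,\dots$, with closures in $\Omega$ and forming a locally finite family in $\Omega$, such that:
\begin{itemize}
\item[\bf (a)] $P_r>U-\eps$ on $\Omega$, and $P_r>U$ outside $B_r$;
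\item[\bf (b)] $(x,\nabla P_r(x))\in G_0$ wherever $P_r(x)\le U(x)$;
\item[\bf (c)] the sets $\{P_r<U\}$ cover $\Omega$.
\end{itemize}
\end{Proposition}

\begin{Proposition}\label{merge}
Consider a sound list over $w$, with envelope $u$, and two of its members $\varphi,\varphi'$ of the same type $j$. Let $B$ be an open ball with closure in $\Omega$ such that $\varphi'>u$ outside $B$, and let $\nu>0$. Then we can replace $\varphi,\varphi'$ by one function $\tilde\varphi$ of type $j$, and, only if $j=0$, add functions $\Psi_1,\dots,\Psi_s$ of types $1,\dots,s$, in such a way that:
\begin{itemize}
\item[\bf (a)] the new list over $w$ is sound, and its envelope $\tilde u$ verifies $|\tilde u-u|<\nu$;
\item[\bf (b)] outside $B$ one has $\tilde\varphi=\varphi$, $\tilde u=u$, and $\Psi_i>\tilde u$ for all $i$.
\end{itemize}
\end{Proposition}

\subsection{Proof of Theorems \ref{T1} and \ref{T3}}

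{\it Step 1: absorbing the pieces.} For $r\ge0$ set $w_r\doteq\min\{U,P_{r+1},P_{r+2},\dots\}$. This function is continuous, because the balls $B_r$ are locally finite. We construct inductively a sound list $\Phi^r_0,\dots,\Phi^r_s$ over $w_r$, with $\Phi^r_j$ of type $j$, whose envelope $u_r$ verifies
\begin{equation}\label{band}
U-\eps<u_r<U,
\end{equation}
and such that $\Phi^r_j=\Phi_j^{r-1}$ outside $B_r$.

For $r=0$, let all the $\Phi_j^0$ be equal to a smooth function larger than $U$. They are nowhere active, and (\ref{band}) follows from Proposition \ref{pieces}.

Given the list over $w_{r-1}$, add $P_r$ to it with type $0$, and regard the result as a list over $w_r$. The envelope is still $u_{r-1}$. Where $P_r$ is active we have $P_r<U$. Hence this list is sound, and $P_r>u_{r-1}$ outside $B_r$. Apply Proposition \ref{merge}, with $B=B_r$, to the pair $(\varphi,\varphi')=(\Phi_0^{r-1},P_r)$. This gives $\Phi_0^r$ and $\Psi_1,\dots,\Psi_s$. Next apply it, with the same ball, to the pairs $(\Phi_j^{r-1},\Psi_j)$ for $j=1,\dots,s$ in turn. This is allowed by property {\bf (b)}, and it gives $\Phi_1^r,\dots,\Phi_s^r$ without creating further members. The envelope has changed only in $B_r$, by less than $(s+1)\nu$. For small $\nu$, (\ref{band}) is preserved.

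Near each point of $\Omega$, for all large $r$, the functions $\Phi_j^r$ do not depend on $r$ and $w_r=U$. So the limits $\Phi_j\doteq\lim_r\Phi_j^r$ are $C^1$, the function $u\doteq\min_j\Phi_j$ verifies $U-\eps<u<U$, and $(x,\nabla\Phi_j(x))\in G_j$ wherever $\Phi_j(x)=u(x)$.

\medskip
{\it Step 2: analytic approximation.} By (\ref{slack}) and a partition of unity, there is a continuous function $\sigma$ on $\Omega$, with $0<\sigma<\min\{U-u,\ u-U+\eps\}$, such that $(x,p)\in G_j$ whenever $\Phi_j(x)\le u(x)+\sigma(x)$ and $|p-\nabla\Phi_j(x)|\le\sigma(x)$. Let $\varphi_0,\dots,\varphi_s$ be any smooth functions with
\begin{equation}\label{fine}
|\varphi_j-\Phi_j|+|\nabla\varphi_j-\nabla\Phi_j|<\sigma/2,
\end{equation}
and set $W\doteq\min_j\varphi_j$. If $\varphi_j(x)=W(x)$, then $\Phi_j(x)\le u(x)+\sigma(x)$. Therefore
\begin{equation}\label{final}
U-\eps<W<U,\qquad (x,\nabla\varphi_j(x))\in G_j\quad\text{wherever }\varphi_j(x)=W(x).
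\end{equation}
Since $U/2\le W\le U$, the function $W$ extends continuously by zero to $\partial\C$, and it is proper and positive definite. By (\ref{Dmin}) and $G_j\subset G_0$, it is a (MRF) with constant $p_0$.

Whitney's approximation theorem \cite[Lemma 6]{Wh} states that a $C^1$ function on an open set can be approximated, together with its gradient and within any positive continuous tolerance, by a real-analytic function. So the $\varphi_j$ in (\ref{fine}) can be taken real-analytic. This proves Theorem \ref{T3}{\bf (ii)}, once $s(f)$ is known to be finite.

Under {\bf (E)}, take $s=1$, $X_1\doteq f(\cdot,k_1(\cdot))$ and $O_1\doteq\{X_1\ne0\}$. Then (\ref{final}) gives {\bf (i)} and {\bf (ii)} of Theorem \ref{T1}. To obtain {\bf (iii)}, first choose $\varphi_0,\varphi_1$ with $\sigma/4$ in place of $\sigma/2$ in (\ref{fine}). There is a real-analytic $e>0$ with $e+|\nabla e|<\sigma/4$: sum a partition of unity with small positive weights, and apply Whitney's theorem. By Sard's theorem, $(\varphi_0-\varphi_1)/e$ has a regular value $t\in\,]0,1[$. After replacing $\varphi_1$ by $\varphi_1+te$, (\ref{fine}) holds and zero is a regular value of $\varphi_0-\varphi_1$. Theorem \ref{T1} is proved.

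\medskip
{\it Step 3: bounds on $s(f)$.} Since $p_0l\ge0$, (\ref{MRF}) implies that the open sets $\{f(\cdot,a)\ne0\}$, $a\in A$, cover $\Omega$. Take a locally finite triangulation of $\Omega$ so fine that the star of each vertex lies in one of them. For $j=1,\dots,n$, consider the open stars, in the barycentric subdivision, of the barycenters of the $(j-1)$-simplices. For fixed $j$ these stars are pairwise disjoint, and on each of them some $f(\cdot,a)$ has no zero. So their union carries a moving field. The $n$ unions cover $\Omega$ except for the barycenters of the $n$-simplices, which form a countable set. Hence $s(f)\le n$.

Finally, let $\min\{\varphi_1,\dots,\varphi_N\}$ be a (MRF), with $\varphi_i\in C^1(\Omega)$. By (\ref{MRF}) and (\ref{Dmin}), the open sets $\{x:\ H(x,0,\nabla\varphi_i(x))<0\}$ cover $\Omega$. On the $i$-th set, a partition of unity gives a continuous $X(x)\in{\rm co}\,f(x,A)$ with $X\varphi_i<0$. This is a moving field, so $s(f)\le N$. \qed

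\subsection{Proof of Theorem \ref{T2}}

Apply Theorem \ref{T1} with $\eps=U/2$ and $\Lambda=p_0\max_al(\cdot,a)+1/\tau$. Put $X\doteq f(\cdot,k_1(\cdot))$ and
$$
D_i(x,a)\doteq p_0\,l(x,a)+\langle\nabla\varphi_i(x),f(x,a)\rangle,\qquad i=0,1.
$$
Then $D_1(x,k_1(x))<-1/\tau$ on $\{h\ge0\}$. By {\bf (C)}, $D_0$ is convex in $a$. So a partition of unity gives a smooth $\hat k:\Omega\to A$ with $D_0(x,\hat k(x))<0$ on $\{h\le0\}$.

On the relatively closed set $\Sigma\doteq\{h=0,\ Xh\le0\}$ we have
$$
D_0(x,k_1(x))=D_1(x,k_1(x))+Xh(x)<0 .
$$
Let $\zeta:\Omega\to[0,1]$ be smooth, equal to $1$ near $\Sigma$, and supported where $D_0(x,k_1(x))<0$. Set $k_0\doteq\zeta k_1+(1-\zeta)\hat k$. Then $k_0=k_1$ near $\Sigma$, and $D_i(x,k_i(x))<0$ wherever $\varphi_i=W$.

Choose a continuous $b>0$ such that $W+2b<U$ and $D_i(x,k_i(x))<0$ on $E_i\doteq\{\varphi_i\le W+2b\}$. The sets $\{r\le W\le R\}$, $r>0$, are compact. Hence there is a continuous $\gamma:\,]0,+\infty[\,\to\,]0,+\infty[$ with
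\begin{equation}\label{rate}
D_i(x,k_i(x))<-\gamma(W(x))\qquad\forall x\in E_i,\quad i=0,1 .
\end{equation}

{\it Proof of {\bf (i)}.} The feedback $k$ is continuous near each point of $\{h\ne0\}\cup\Sigma$, so Peano's theorem gives a local solution there. At any other point, $h=0$ and $Xh>0$. A solution of $\dot z=X(z)$ from such a point enters $\{h>0\}$ at once, so it solves the closed-loop equation for a short time.

Let $z$ be any solution. For almost every $t$, the derivative of $W(z(t))$ equals that of $\varphi_i(z(t))$ for each $i$ attaining the minimum. Take $i=0$ if $h(z(t))<0$, and $i=1$ otherwise. We obtain, almost everywhere,
\begin{equation}\label{decay}
\frac d{dt}W(z)+p_0\,l(z,k(z))\le-\max\Big\{\gamma(W(z)),\ \frac1\tau{\bf 1}_{\{h(z)\ge0\}}\Big\}.
\end{equation}
Integration gives the bounds on the cost and on the time spent in $\{h\ge0\}$.

Let $z$ be maximal. If $W(z)$ had a positive limit, then $z$ would stay in a compact subset of $\Omega$, and $T$ would be finite by (\ref{decay}). Then $z(T^-)$ would exist and $z$ could be prolonged, a contradiction. So $W(z)\to0$, and hence $\dd(z)\to0$. Moreover, $W(z)$ is nonincreasing and passes from level $R$ to level $r$ in time at most $R/\min_{[r,R]}\gamma$. Since $W$ is proper and positive definite, this is uniform stability and uniform attractivity, which are equivalent to a $\mathcal{KL}$ estimate.

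\medskip
{\it Proof of {\bf (ii)}.} Choose a continuous $\delta$ with $0<\delta<\dd$, so small that $|y-x|\le\delta(x)$ implies
$$
|h(y)-h(x)|\le \tfrac14b(x),\qquad |b(y)-b(x)|\le \tfrac14b(x),
$$
and also $D_i(x,k_i(y))<-\gamma(W(x))$ if $x\in E_i$. This is possible by (\ref{rate}).

Along a hysteresis process put $\Theta(t)\doteq\varphi_{q(t)}(z(t))$. From $h_q(y)\le b(y)$ we get $h_q(z)\le2b(z)$. As $\varphi_i=W+\max\{h_i,0\}$, this means that $z\in E_q$. Hence
$$
W(z)\le\Theta\le U(z)\le2W(z),
$$
and between switches $\dot\Theta+p_0\,l(z,k_q(y))\le-\gamma(W(z))$. At a switch out of mode $i$, $\Theta$ decreases by $h_i(z)\ge b(z)/2$. This proves both estimates and the assertion on the switches. If the nonincreasing function $\Theta$ tends to zero, then so does $\dd(z)$. Otherwise $z$ stays in a compact subset of $\Omega$, where $\gamma(W)$ has a positive minimum, and so $T<+\infty$. \qed

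\section{Proofs of some technical results}\label{tech}

\subsection{Proof of Proposition \ref{pieces}}

Let $\hat U>U$ be smooth on $\Omega$. Given $x\in\Omega$, take $p\in D^*U(x)$ and $R$ as in (\ref{sc}), and set
$$
Q(y)\doteq U(x)+\langle p,y-x\rangle+(R+1)|y-x|^2 .
$$
Choose a radius $\varrho\le\frac12\min\{1,\dd(x)\}$ such that $Q(y)\ge U(y)+|y-x|^2$ and $(y,\nabla Q(y))\in G_0$ on the ball $B(x,\varrho)$. Take $c\in\,]0,\varrho^2/4[$ smaller than the infimum of $\eps$ on this ball. Let $\chi$ be a smooth cut-off with values in $[0,1]$, supported in $B(x,\varrho)$ and equal to $1$ on $B(x,\varrho/2)$. Put
$$
P_x\doteq\chi(Q-c)+(1-\chi)\hat U .
$$
Then $P_x>U-\eps$ everywhere, $P_x>U$ outside $B(x,\varrho/2)$, and $P_x(x)<U(x)$. So {\bf (a)} and {\bf (b)} hold for $P_x$ and $B(x,\varrho)$.

Write $\Omega$ as a locally finite union of compact sets. Cover each of them by finitely many sets $\{P_x<U\}$ with $x$ in that compact set. By the bound on $\varrho$, the corresponding balls are locally finite in $\Omega$. \qed

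\subsection{Two lemmas on thin sets}

By an \emph{arc} of a continuous vector field $X$ we mean a solution of $\dot z=X(z)$ on an interval of positive length. The first lemma says that a generic interface contains no arc.

\begin{Lemma}\label{generic}
Let $h\in C^1(\Omega)$, and let $K,K'\subset\Omega$ be compact, with $K\subset{\rm int}\,K'$. There are functions $g\in C^1(\R^n)$, supported in $K'$ and of arbitrarily small $C^1$ norm, such that $K\cap\{h=g\}$ is disjoint from $Z$ and contains no arc of any $X_j$.
\end{Lemma}

\noindent{\sc Proof.} We apply Baire's theorem in the Banach space $\mathcal B$ of $C^1$ functions supported in $K'$. Fix a smooth $\chi\in\mathcal B$ equal to $1$ near $K$.

The set of $g\in\mathcal B$ such that $h-g$ has no zero on the compact set $Z\cap K$ is open. It is also dense. Indeed, $(h-g)(Z\cap K)$ is a Lebesgue null subset of $\R$, so $g+c\chi$ belongs to this set for almost every $c$.

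For $1\le j\le s$, $1\le i\le n$ and an integer $N\ge1$, consider the compact set
$$
D\doteq\big\{x\in K:\ {\rm dist}(x,\R^n\setminus O_j)\ge1/N,\ \ |X_j^i(x)|\ge1/N\big\},
$$
where $X_j^i$ is the $i$-th component of $X_j$. Let $\mathcal E_{jiN}$ be the set of $g\in\mathcal B$ for which $D\cap\{h=g\}$ contains an arc of $X_j$ defined on $[0,1/N]$. It is closed, by Ascoli's theorem. Since $X_j$ has no zero, any arc of $X_j$ in $K\cap\{h=g\}$ has a subarc of this kind, for some $i$ and $N$. It remains to show that $\mathcal E_{jiN}$ has empty interior.

Given $g\in\mathcal B$ and $c>0$, set
$$
g_\lambda(x)\doteq g(x)+c\lambda\,\chi(x)\sin(x_i/\lambda),\qquad 0<\lambda\le1 .
$$
Then $\|g_\lambda-g\|_{C^1}\le Mc$, with $M$ depending only on $\chi$. Suppose that $g_\lambda\in\mathcal E_{jiN}$, and let $z$ be a corresponding arc. Differentiating $h(z)=g_\lambda(z)$ gives
$$
c\cos\frac{z_i(t)}\lambda=\frac{X_j(h-g)}{X_j^i}\,(z(t)),\qquad t\in[0,1/N].
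$$
The coordinate $z_i$ is monotone, with $|\dot z_i|\ge1/N$. So, for small $\lambda$, the left side takes both values $\pm c$ on $[0,2\pi N\lambda]$. On the other hand, $X_j(h-g)/X_j^i$ is uniformly continuous on $D$, and $X_j$ is bounded on $D$. So the oscillation of the right side on that interval tends to zero with $\lambda$, uniformly in $z$. Hence $g_\lambda\notin\mathcal E_{jiN}$ for small $\lambda$. \qed

The second lemma produces small functions that are steep along a field. The function $T$ in its proof is similar to the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}.

\begin{Lemma}\label{steep}
Let $1\le j\le s$, and let $S\subset O_j$ be a compact set containing no arc of $X_j$. For every continuous $g:\Omega\to\R$ and every $c>0$ there is $\Psi\in C^\infty(\Omega)$ such that $|\Psi-g|<c$ on $\Omega$ and $(x,\nabla\Psi(x))\in G_j$ for all $x\in S$.
\end{Lemma}

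\noindent{\sc Proof.} We may assume $S\neq\emptyset$. Write $X=X_j$. Take a smooth $\hat g$ with $|\hat g-g|<c/2$ on $\Omega$, and a number $M>\max_S|\Lambda+X\hat g|$. Set $t_0\doteq c/(2M)$. It suffices to find a smooth $\theta$ with
\begin{equation}\label{theta}
0\le\theta\le t_0,\qquad X\theta\le-1\quad\text{on }S,
\end{equation}
because then $\Psi\doteq\hat g+M\theta$ has the required properties.

For small $r>0$, the closed $r$-neighborhood $S_r$ of $S$ lies in $O_j$. Call \emph{$r$-curve} a Lipschitz curve in $S_r$ with $|\dot z-X(z)|\le r$ almost everywhere. For some $r$ there is no $r$-curve of duration $t_0$. Otherwise Ascoli's theorem would give, as $r\to0$, an arc of $X$ in $S$. Fix such an $r$. For $y\in S_r$ let $T(y)\in[0,t_0]$ be the supremum of the durations of the $r$-curves starting at $y$, and set $T\doteq0$ outside $S_r$. Uniform limits of $r$-curves are $r$-curves, so $T$ is upper semicontinuous, hence measurable.

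Choose $\varrho\in\,]0,r/2[$ such that $|X(y)-X(x)|\le r$ whenever $x\in S$ and $|y-x|\le2\varrho$. If $x\in S$, $|y-x|\le\varrho$ and $0<t\le\varrho/|X(x)|$, then the segment from $y$ to $y+tX(x)$, run with velocity $X(x)$, is an $r$-curve. By concatenation,
$$
T(y+tX(x))\le T(y)-t .
$$
Let $\theta$ be the convolution of $T$ with a non-negative mollifier supported in the ball of radius $\varrho$. Then $\theta(x+tX(x))\le\theta(x)-t$ for $x\in S$ and small $t>0$, and (\ref{theta}) follows. \qed

\subsection{Proof of Proposition \ref{merge}}

{\it Step 1: localization.} The set where $\varphi'$ is active is closed in $\Omega$ and contained in $B$, so it is compact. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to $1$ near that set, with compact support $K\subset B$. Let $\omega>|\varphi-\varphi'|+2$ be smooth, and replace $\varphi'$ by $\varphi'+(1-\chi)\omega$. This raises $\varphi'$, and only away from its active set. So the envelope is unchanged and the list is still sound. Moreover, $\varphi-\varphi'<-2$ outside $K$.

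If $j=0$, we also apply Lemma \ref{generic} to $\varphi-\varphi'$, with $K'\subset B$, and replace $\varphi'$ by $\varphi'+g$. If $g$ is small enough in $C^1$, the list remains sound by (\ref{slack}). Its envelope changes only in $B$, by less than $\nu/2$. We keep the notations $\varphi'$ and $u$, and it is now enough to achieve $|\tilde u-u|<\nu/2$. Set
$$
h\doteq\varphi-\varphi',\qquad v\doteq\min\{\varphi,\varphi'\},\qquad S\doteq\{h=0\}.
$$
In all cases $h<-1$ outside $K$. If $j=0$, the compact set $S$ is disjoint from $Z$ and contains no arc of any $X_i$.

For $0<\rho<1/2$, let $\mu_\rho$ be the $C^1$ function equal to $(t+\rho)^2/(4\rho)$ for $|t|\le\rho$, and to $\max\{t,0\}$ elsewhere. The rounded minimum $v_\rho\doteq\varphi-\mu_\rho(h)$ verifies
\begin{equation}\label{round}
v-\rho\le v_\rho\le v,\qquad \nabla v_\rho=(1-\mu_\rho'(h))\nabla\varphi+\mu'_\rho(h)\nabla\varphi',\qquad0\le\mu_\rho'\le1 .
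\end{equation}
Its value and gradient are those of $\varphi$ where $h\le-\rho$, and those of $\varphi'$ where $h\ge\rho$.

We shall always take $\tilde\varphi\ge v_\rho$. If $\tilde\varphi$ is active at $x$ in the new list, then $v(x)-\rho$ does not exceed the value at $x$ of $w$ or of any unchanged member. Consequently
\begin{equation}\label{near}
\tilde\varphi(x)=\tilde u(x)\quad\Longrightarrow\quad v(x)\le u(x)+\rho .
\end{equation}
If in addition $|h(x)|<\rho$, then both $\varphi(x)$ and $\varphi'(x)$ are at most $u(x)+2\rho$.

\medskip
{\it Step 2: the case $j\ge1$.} Take $\tilde\varphi\doteq v_\rho$, with $\rho<\nu/2$ and with $2\rho$ smaller than the slack in (\ref{slack}) for $\overline B$. By (\ref{round}), (\ref{near}) and the convexity of the fibers of $G_j$, we have $(x,\nabla\tilde\varphi(x))\in G_j$ at the active points of $\tilde\varphi$ in $B$. Outside $K$ we have $\tilde\varphi=\varphi$ and $\tilde u=u$. Finally $u-\rho\le\tilde u\le u$, so the active sets of the other members do not grow. This proves the proposition for $j\ge1$. From now on, $j=0$.

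\medskip
{\it Step 3: the crest.} A partition of unity $(\chi_i)$ and suitable controls $a_i$ give continuous maps
$$
Y\doteq\sum_i\chi_if(\cdot,a_i),\qquad c\doteq p_0\sum_i\chi_i\,l(\cdot,a_i),
$$
such that $c+Y\varphi<0$ wherever $\varphi$ is active. Notice that
\begin{equation}\label{Hle}
H(x,p_0,p)\le c(x)+\langle p,Y(x)\rangle\qquad\forall(x,p)\in\Omega\times\R^n.
\end{equation}
Define $Y'$ and $c'$ in the same way for $\varphi'$. By compactness, there is $\sigma\in\,]0,\nu/2[$ such that (\ref{slack}) holds for $\overline B$ and, on $\overline B$,
\begin{equation}\label{margin}
\begin{aligned}
c+Y\varphi&<-3\sigma\quad\text{where }\varphi\le u+\sigma,\\
c'+Y'\varphi'&<-3\sigma\quad\text{where }\varphi'\le u+\sigma .
\end{aligned}
\end{equation}
Consider the compact set
$$
R\doteq\{x\in K:\ Yh(x)\le-\sigma,\ \ Y'h(x)\ge\sigma\}.
$$
Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $R$, with compact support in $B\cap\{Yh<0<Y'h\}$. Fix $\eta\in\,]0,\sigma[$ such that
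\begin{equation}\label{eta}
\eta\,|Y\psi|\le\sigma,\qquad\eta\,|Y'\psi|\le\sigma .
\end{equation}
Let $\kappa:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2,2[$, with $t\kappa'(t)\le0$ for all $t$. We set
\begin{equation}\label{crest}
\tilde\varphi\doteq v_\rho+\eta\,\psi\,\kappa(h/\rho).
\end{equation}
The width $\rho$ will be fixed in the next step. It is essential that $\eta$ does not depend on it.

\medskip
{\it Step 4: the functions $\Psi_i$.} Since $S\subset\bigcup_iO_i$, there are compact sets $K_i\subset O_i$ and continuous functions $\pi_i:\Omega\to[0,\eta]$ such that $\pi_i=\eta$ outside $K_i$ and $\min_i\pi_i=0$ on $S$. By Lemma \ref{steep}, there are smooth functions $\Psi_1,\dots,\Psi_s$ with
\begin{equation}\label{Psi}
\Big|\Psi_i-\Big(v+\frac\eta2+\pi_i\Big)\Big|<\frac\eta4\ \text{ on }\Omega,\qquad(x,\nabla\Psi_i(x))\in G_i\ \text{ on }S\cap K_i .
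\end{equation}
In particular $\min_i\Psi_i<v+\frac34\eta$ on $S$. The compact sets $\{|h|\le2\rho\}$ decrease to $S$ as $\rho\to0$. So we can fix $\rho<\min\{\eta/4,1/2\}$ such that
\begin{align}
(x,\nabla\Psi_i(x))\in G_i\qquad&\text{on }K_i\cap\{|h|\le2\rho\},\quad i=1,\dots,s,\label{rho1}\\
\min_i\Psi_i<v+\tfrac34\eta\qquad&\text{on }\{|h|\le2\rho\}.\label{rho2}
\end{align}

We have $v-\rho\le\tilde\varphi\le v+\eta$ and $\Psi_i>v$. Hence $|\tilde u-u|\le\eta<\nu/2$. Outside $K$ we have $\tilde\varphi=\varphi=v<\Psi_i$, which gives {\bf (b)}.

\medskip
{\it Step 5: soundness.} Only points $x\in K$ need to be checked. If an unchanged member is active at $x$, its value is at most $u(x)+\eta$, and (\ref{slack}) applies.

Suppose that $\Psi_i$ is active at $x$. Then $v<\Psi_i\le\tilde\varphi$ at $x$, so $|h(x)|<2\rho$ by (\ref{crest}). Also $x\in K_i$, because outside $K_i$ (\ref{Psi}) gives $\Psi_i>v+\eta\ge\tilde\varphi$. So (\ref{rho1}) applies.

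Suppose finally that $\tilde\varphi$ is active at $x$. By (\ref{Hle}) and its analogue for $(c',Y')$, it is enough to show that $c+Y\tilde\varphi<0$ or $c'+Y'\tilde\varphi<0$ at $x$. In each of the following cases, the use of (\ref{margin}) is justified by (\ref{near}).
\begin{itemize}
\item Let $h\le-\rho$. Then $\kappa'(h/\rho)\ge0$ and $\psi\,Yh\le0$. By (\ref{margin}) and (\ref{eta}),
$$
c+Y\tilde\varphi=c+Y\varphi+\eta\,\kappa(h/\rho)\,Y\psi+\frac\eta\rho\,\kappa'(h/\rho)\,\psi\,Yh<-2\sigma .
$$
\item Let $h\ge\rho$. Then $\kappa'(h/\rho)\le0$ and $\psi\,Y'h\ge0$. The same computation gives $c'+Y'\tilde\varphi<-2\sigma$.
\item Let $|h|<\rho$, so that $\tilde\varphi=v_\rho+\eta\psi$ near $x$. If $x$ belonged to $R$, then (\ref{rho2}) would give
$$
\tilde\varphi\ge v-\rho+\eta>v+\tfrac34\eta>\min_i\Psi_i
$$
at $x$, and $\tilde\varphi$ would not be active. So $Yh>-\sigma$ or $Y'h<\sigma$. In the first case,
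$$
c+Y\tilde\varphi=c+Y\varphi-\mu_\rho'(h)\,Yh+\eta\,Y\psi<-\sigma .
$$
In the second case,
$$
c'+Y'\tilde\varphi=c'+Y'\varphi'+(1-\mu_\rho'(h))\,Y'h+\eta\,Y'\psi<-\sigma .
$$
\end{itemize}
The new list is therefore sound. \qed

\section{A remark on the value function}\label{Val}

Theorems \ref{T1}--\ref{T3} lose nothing with respect to a given (MRF). To compare with $\V$, we need to know that (MRF)s themselves lose nothing. Under {\bf (L)}, this follows by placing paraboloids along a nearly optimal trajectory, in the spirit of the piecewise quadratic approximations of \cite{AB2}. We include the argument for completeness.

\begin{Proposition}\label{sharp}
Assume {\bf (L)}, and let a {\rm (MRF)} with a positive constant exist. Then, for every $x\in\Omega$, $\V(x)$ is the infimum of $U(x)$ over the {\rm (MRF)}s $U$ with constant $1$.
\end{Proposition}

\noindent{\sc Proof.} Every such $U$ verifies $\V\le U$, by \cite[Theorem 1.1]{MR}. After division by its constant, the given (MRF) becomes a (MRF) $U_0$ with constant $1$.

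Fix $x$ and a number $\eps>0$. Truncating a nearly optimal pair, we find $T>0$ and a pair $(z,\alpha)$ on $[0,T]$, with $z(0)=x$ and $z([0,T])\subset\Omega$, such that
$$
\int_0^Tl(z,\alpha)\,dt<\V(x)+\eps,\qquad U_0(z(T))<\eps .
$$
By {\bf (L)} and continuous dependence on the control, we may take $\alpha$ piecewise constant and right-continuous. Let $\mathcal N\subset\Omega$ be the closed $r$-neighborhood of $z([0,T])$. We choose $r$ so small that $U_0<\eps$ on $B(z(T),r)$, and that $|l(y,a)-l(y',a)|<\eps/T$ for all $a\in A$ and all $y,y'\in\mathcal N$ with $|y-y'|\le r$. Let $L$ be a Lipschitz constant of the maps $f(\cdot,a)$ on $\mathcal N$. Take $M$ with $Me^{-2LT}r^2>\max_{\mathcal N}U_0$, and set
$$
\Gamma(t,y)\doteq\eps+\int_t^T\Big(l(z,\alpha)+\frac\eps T\Big)dt'+Me^{-2Lt}|y-z(t)|^2,\qquad g(y)\doteq\min_{0\le t\le T}\Gamma(t,y).
$$
The function $g$ is positive and semiconcave. Each $p\in D^*g(y)$ has the form $p=2Me^{-2Lt}(y-z(t))$ for some minimizer $t$. Define $U\doteq\min\{U_0,g\}$ on $\mathcal N$, and $U\doteq U_0$ elsewhere. Since $g>U_0$ near $\partial\mathcal N$, the function $U$ is locally semiconcave, proper and positive definite.

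Let $y\in\mathcal N$ with $g(y)\le U_0(y)$, and let $t$, $p$ be as above. The choice of $M$ gives $|y-z(t)|<r$. Also $t<T$, for otherwise $g(y)\ge\eps>U_0(y)$. So the right derivative of $\Gamma(\cdot,y)$ at $t$ is non-negative. With $a\doteq\alpha(t)$, this reads
$$
l(z(t),a)+\langle p,f(z(t),a)\rangle+L\,|p|\,|y-z(t)|\le-\eps/T .
$$
It follows that $l(y,a)+\langle p,f(y,a)\rangle<0$. By (\ref{Dmin}), $U$ is a (MRF) with constant $1$. Finally, $U(x)\le\Gamma(0,x)<\V(x)+3\eps$. \qed

\noindent{\sc Proof of Corollary \ref{C1}.} By Proposition \ref{sharp}, each point of $K$ has a neighborhood in $K$ on which some (MRF) with constant $1$ is smaller than $v$. The minimum of finitely many of these functions is a (MRF) $U$ with $U<v$ on $K$. Apply Theorems \ref{T1} and \ref{T2} to $U$. \qed

\noindent{\sc Proof of Corollary \ref{C2}.} Under these hypotheses, Rifford's theorem \cite{R1,R2} provides a proper, positive definite function $U$, locally semiconcave on $\R^n\setminus\{0\}$, and a continuous function $\omega>0$ on $\R^n\setminus\{0\}$, such that $H(x,0,p)\le-\omega(x)$ for every proximal subgradient $p$ of $U$ at $x\ne0$. Limiting gradients are limits of proximal subgradients at nearby points, and $H$ is continuous. So $U$ is a (MRF) with constant $0$, and Theorems \ref{T1} and \ref{T2} apply. \qed

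\end{document}
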